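\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\Ad}{\mathcal S}
\newcommand{\fq}{\mathfrak q}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal damping without overdamping for uniform and weakly degenerate strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decay rate of a uniform string with fixed ends and mean damping $\beta$ is at most $\beta/2$. On the unit interval, constant damping reaches this value only for $\beta\le2\pi$. We prove that the value $\beta/2$ is attained for every $\beta>0$, by a bounded nonnegative damping obtained from one scalar differential equation. All solutions then decay at exactly the same rate. The result extends to the weakly degenerate string with stiffness $x^\alpha$, $0<\alpha<1$, when the mean is taken with respect to travel time. If the Lebesgue integral of the damping is prescribed instead, and no pointwise bound other than nonnegativity is imposed, the degenerate string admits arbitrarily large decay rates exactly when this integral is at least $(4-3\alpha)/\alpha$. For the uniform string we also show that no nonconstant two-valued damping attains $\beta/2$. Consequently, for $\beta\le 2\pi$ there is no optimal damping set of prescribed measure.

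\medskip
\noindent\textbf{Keywords:} Damped string; Degenerate wave equation; Optimal decay rate; Overdamping; Bang-bang property

\medskip
\noindent\textbf{AMS subject classifications (2020):} 35L05, 35L80, 34L15, 49Q10, 93D23.
\end{abstract}

\section{Introduction}

The subject of this paper is the damped string
\begin{equation}\label{eq}
\begin{cases}
\partial_{tt}\varphi-\partial_x(x^\alpha\partial_x\varphi)+V(x)\partial_t\varphi=0,&\text{in }(0,1)\times(0,+\infty),\\
\varphi(0,t)=\varphi(1,t)=0,&t>0,\\
\varphi(\cdot,0)=\varphi^0,\quad \partial_t\varphi(\cdot,0)=\varphi^1,&\text{in }(0,1),
\end{cases}
\end{equation}
where $\alpha\in[0,1)$. The string is uniform if $\alpha=0$ and weakly degenerate otherwise. By a \emph{damping potential} we always mean a nonnegative $V\in L^\infty(0,1)$. For $0\le H<\beta<K\le\infty$, the admissible class is
\[
\Ad(H,K;\beta)=\Big\{V\in L^\infty(0,1)\colon H\le V\le K\text{ a.e.},\ \int_0^1V\df x=\beta\Big\}.
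\]
We call $\beta$ the budget. Waves cross the string in time $\ell=2/(2-\alpha)$, and the mean of $V$ with respect to travel time is
\[
\langle V\rangle=\frac1\ell\int_0^1V(x)\,x^{-\alpha/2}\df x .
\]
For the uniform string this mean equals the budget.

Let $S_V(t)$ be the semigroup of \eqref{eq} on the energy space $\HH$. Its decay rate is
\[
\omega(V)=-\lim_{t\to+\infty}t^{-1}\log\|S_V(t)\|_{\mathcal L(\HH)},
\]
and the design problem is
\begin{equation}\label{problem}
\sup_{V\in\Ad(H,K;\beta)}\omega(V).
\end{equation}

For the uniform string and $V$ of bounded variation, Cox and Zuazua \cite{CZ} proved that the spectrum determines $\omega(V)$ and that the high eigenvalues approach the line $\re\lambda=-\beta/2$. Hence $\omega(V)\le\beta/2$. Constant damping attains this bound for $\beta\le2\pi$. Beyond that value it overdamps the first mode, and its rate $\beta/2-(\beta^2/4-\pi^2)^{1/2}$ decreases to zero. Freitas \cite{F} found variable dampings that beat all constants. Castro and Cox \cite{CC} obtained arbitrarily large rates with $V=2/(x+c)$, $c\downarrow0$. Freitas, Hefti and Siegl \cite[Section 4]{FHS} then asked whether an optimal damping exists when an $L^p$ norm is prescribed, and what its shape is. To our knowledge, the optimal value for $p=1$ has not been determined beyond $\beta=2\pi$.

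A second line of work concerns dampings $K\mathbf 1_E$ with $|E|$ prescribed. H\'ebrard and Henrot \cite{HH} replaced the decay rate by its first-order approximation at $K=0$, and found that an optimal set exists only for $|E|=1/2$; see also \cite{PTZ}. For degenerate strings, stabilization was studied in \cite{ACL}. Recently, Gu, Yang, Sun and Zhou \cite{GYSZ} considered the class $\Ad(H,K;\beta)$, with $H>0$ and $K<\infty$, for weakly degenerate equations in several dimensions. They proved that a maximizer exists when the prefactor in the decay estimate is fixed, and asked whether infinite-horizon maximizers are bang-bang. Their problem is our starting point.

We prove three theorems, all in one space dimension. Put
\[
H_*=\frac{4-3\alpha}2,\qquad \beta_*=\frac{4-3\alpha}{\alpha}\quad(\alpha>0).
\]
Theorem \ref{T1} shows that overdamping can be removed completely: if $0\le H\le H_*$, then
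\begin{equation}\label{value}
\max\{\omega(V)\colon V\in L^\infty(0,1),\ V\ge H,\ \langle V\rangle=\beta\}=\frac\beta2\qquad\text{for every }\beta>H .
\end{equation}
For $\alpha=0$ and $H=0$, a maximizer is
\begin{equation}\label{profile}
V_\beta(x)=\frac{2\tanh\theta(x)}x,\qquad\text{where}\quad \theta'=\frac{2\tanh\theta}x-\beta,\quad\theta(1)=0 .
\end{equation}
This answers the question of \cite{FHS} for $p=1$ within bounded nonnegative dampings. It also solves \eqref{problem} for $\alpha=0$, $H\le2$ and $K$ large enough in terms of $H$ and $\beta$.

Theorem \ref{T2} shows that the restriction $H\le H_*$ is sharp, and that degeneracy changes the problem. For $0<\alpha<1$ and $K=\infty$, the supremum \eqref{problem} is infinite if and only if $H\le H_*$ and $\beta\ge\beta_*$. Thus a finite budget can give any decay rate.

Theorem \ref{T3} concerns the uniform string: no nonconstant two-valued potential attains the bound $\beta/2$. So when $\beta\le2\pi$, or when $H\le2$ and $K$ is large enough, problem \eqref{problem} has maximizers and none is bang-bang. It follows that the problem of \cite{HH}, posed for the true decay rate, has no optimal set when $K|E|\le2\pi$, even if $|E|=1/2$.

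The proof of \eqref{value} chooses the damping and a weighted energy together, so that this energy satisfies $\E'=-\beta\E$ exactly. Exponentially weighted energies are a familiar source of decay inequalities for hyperbolic systems \cite{BC}. Here they are applied after a Darboux factorization of the elliptic operator.

Section \ref{S2} fixes the functional setting and proves the upper bound in \eqref{value}. Section \ref{S3} constructs the optimal potentials and finds the critical budget. Section \ref{S4} treats the bang-bang question.

\section{Preliminaries}\label{S2}

We first pass to the travel-time variable, and then bound the decay rate by means of a Fredholm determinant. Unlabelled norms of functions are $L^2$ norms. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Energy spaces}

The space $\HH$ is the completion of $C_c^\infty(0,1)^2$ in the norm given by
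\[
\|(\varphi^0,\varphi^1)\|_\HH^2=\int_0^1\big(x^\alpha|\partial_x\varphi^0|^2+|\varphi^1|^2\big)\df x.
\]
Set
\[
s=\ell x^{1/\ell},\quad u=x^{\alpha/4}\varphi,\quad a(s)=\tfrac12V(x),\quad
\kappa=\frac{4-3\alpha}{4-2\alpha}\in\Big(\frac12,1\Big],\quad q(s)=\frac{\kappa(\kappa-1)}{s^2}.
\]
Primes denote derivatives in $s$. We have $\mathrm dx=(s/\ell)^{2-2\kappa}\df s$, and $\varphi\mapsto u$ is unitary from $L^2(0,1)$ onto $L^2(0,\ell)$. The integral $\int x^\alpha|\partial_x\varphi|^2\df x$ becomes $\|u'-(1-\kappa)u/s\|^2$. By integration by parts, this equals
\[
\fq[u]=\int_0^\ell\big(|u'|^2+q|u|^2\big)\df s=\Big\|u'-\frac\kappa su\Big\|^2 .
\]
Hardy's inequality $\|u/s\|\le2\|u'\|$ gives
\begin{equation}\label{hardy}
(2\kappa-1)^2\|u'\|^2\le\fq[u]\le\|u'\|^2 .
\end{equation}
So $\HH$ is identified with $H^1_0(0,\ell)\times L^2(0,\ell)$. If $\A=-\partial_s^2+q$ is the operator of the form $\fq$, then \eqref{eq} reads
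\[
u_{tt}+\A u+2au_t=0 .
\]
This is a bounded perturbation of a unitary evolution, so $S_V$ extends to a $C_0$-group. Data in $D(\A)\times H^1_0$ give strong solutions. In the new variables,
\begin{equation}\label{dictionary}
\langle V\rangle=\frac2\ell\int_0^\ell a\df s,\qquad
\int_0^1V\df x=2\int_0^\ell a\,(s/\ell)^{2-2\kappa}\df s .
\end{equation}
Moreover $H_*=2\kappa/\ell$, and $\beta_*$ is the value of $\int_0^1V\df x$ for $a=\kappa/s$.

\subsection{Spectrum}

The eigenvalues of the generator are the numbers $\lambda$ for which $\A+\lambda^2+2\lambda a$ has a nontrivial kernel. Pairing with an element of the kernel shows that $-2\|a\|_\infty\le\re\lambda\le0$. Let $\sigma(a)$ be the infimum of $-\re\lambda$ over all eigenvalues. Clearly $\omega(V)\le\sigma(a)$.

Put $\mu=\kappa-\frac12$. The eigenvalues of $\A$ are $(j_{\mu,n}/\ell)^2\asymp n^2$, where $j_{\mu,n}$ are the positive zeros of the Bessel function $J_\mu$. By the standard properties of Fredholm determinants \cite[Chapter 3]{Simon},
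\[
F_a(\lambda)=\det\big(I+\A^{-1}(\lambda^2+2\lambda a)\big)
\]
is entire, is real on $\mathbb R$, and vanishes exactly at the eigenvalues of the generator. It has exponential type, since $|F_a(\lambda)|\le\prod_n\big(1+C(1+|\lambda|^2)n^{-2}\big)$.

\begin{lemma}\label{asymp}
There is $c>0$ such that $F_a(\pm t)\sim c\,t^{-\kappa}\exp\big(\ell t\pm\int_0^\ell a\df s\big)$ as $t\to+\infty$.
\end{lemma}

\begin{proof}
Let $I_\mu,K_\mu$ be the modified Bessel functions. The product formula for $J_\mu$ gives
\[
F_0(\pm t)=\Gamma(\mu+1)\Big(\frac2{t\ell}\Big)^\mu I_\mu(t\ell)\sim c\,t^{-\kappa}e^{\ell t}.
\]
Next, $F_a(\pm t)=F_0(t)\det(I\pm L_t)$ with $L_t=2t(\A+t^2)^{-1}a$. On the diagonal, the kernel of $2t(\A+t^2)^{-1}$ is
\[
2ts\,I_\mu(ts)\Big(K_\mu(ts)-\frac{K_\mu(t\ell)}{I_\mu(t\ell)}I_\mu(ts)\Big).
\]
It lies between $0$ and $\sup_{z>0}2zI_\mu(z)K_\mu(z)<\infty$, and tends to $1$ for each $s\in(0,\ell)$. Hence $L_t$ is bounded in trace norm and $\tr L_t\to\int a$. As the operator norm of $L_t$ is $O(1/t)$, we get $\log\det(I\pm L_t)=\pm\tr L_t+O(1/t)$.
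\end{proof}

\subsection{An upper bound for the decay rate}

The next proposition extends the bound of \cite{CZ} to degenerate strings and measurable potentials.

\begin{proposition}\label{upper}
Every damping potential satisfies $\omega(V)\le\sigma(a)\le\langle V\rangle/2$. Moreover, if $0\le R\le\sigma(a)$, then
\begin{equation}\label{Theta}
\Theta(z)=\frac{F_a(-z-R)}{F_a(z-R)}
\end{equation}
is holomorphic and satisfies $|\Theta|\le1$ in $\re z>0$.
\end{proposition}

\begin{proof}
Fix a finite $R\in[0,\sigma(a)]$. The nonzero zeros $z_n$ of $F_a(\cdot-R)$ lie in a strip $-M\le\re z\le0$, and $\sum|z_n|^{-2}<\infty$. Thus $\sum|\re(1/z_n)|<\infty$. Since $|F_a(-z-R)|=|F_a(-\bar z-R)|$, Hadamard's factorization gives a real number $b$ with
\[
|\Theta(z)|=e^{b\re z}\prod_n\frac{|z_n+\bar z|}{|z_n-z|},\qquad\re z>0 .
\]
Each factor of the product is at most $1$. For $t>2M$,
\[
0\le\sum_n\log\frac{|z_n-t|^2}{|z_n+t|^2}\le\sum_n\frac{4Mt}{|z_n|^2+t(t-2M)}=o(t).
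\]
By Lemma \ref{asymp}, $\Theta(t)\to\exp(2R\ell-2\int a)$. Hence $b=0$, so $|\Theta|\le1$ and $R\ell\le\int a$.
\end{proof}

\section{Shape design}\label{S3}

In this section we show that the bound of Proposition \ref{upper} is attained, and then determine when the best rate is infinite.

\subsection{An optimal potential for every mean}

Fix $0\le H\le H_*$ and $\beta>H$, and put $h=H/2$ and $R=\beta/2$. Then $0\le h\le\kappa/\ell$ and $R>h$. Consider the system
\begin{equation}\label{ode}
\begin{cases}
\theta'=2y\tanh\theta-2(R-h),\\[1mm]
r'=-\dfrac{2\kappa}sr-r^2+2hy(1-\tanh\theta),
\end{cases}
\qquad y=\frac\kappa s-h+r .
\end{equation}

\begin{lemma}\label{shoot}
System \eqref{ode} has a real analytic solution on $(0,\ell]$ such that
\[
0\le r\le h,\qquad 0\le\theta\le2(R-h)(\ell-s),\qquad \theta(s)=O(s)\ \text{ as }s\to0 .
\]
\end{lemma}

\begin{proof}
Solve \eqref{ode} to the left of $\ell$, with $\theta(\ell)=0$ and $r(\ell)=\rho\in\mathbb R$, on the maximal interval of existence. Since $\theta'<0$ wherever $\theta=0$, we have $\theta>0$ for $s<\ell$.

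If $h=0$, take $\rho=0$, so that $r\equiv0$. If $h>0$, then at points $s<\ell$,
\[
r=0\ \Rightarrow\ r'=2h\Big(\frac\kappa s-h\Big)(1-\tanh\theta)>0,\qquad
r=h\ \Rightarrow\ r'=-\frac{2\kappa h}s\tanh\theta-h^2<0 .
\]
Thus each of the inequalities $r<0$ and $r>h$, once it holds at a point, holds at all points to its left. The set of $\rho$ for which $r<0$ somewhere and the set for which $r>h$ somewhere are therefore disjoint. Both are open and nonempty, so some $\rho$ belongs to neither. We choose it.

In both cases $0\le r\le h$, and so $0\le y\le\kappa/s$. Then $\theta'\ge-2(R-h)$, which gives the upper bound on $\theta$. The solution is bounded, hence exists on $(0,\ell]$.

The function $\theta+2(R-h)s$ is bounded and nondecreasing. So $\theta(0+)$ exists and $y\tanh\theta$ is integrable. As $y\sim\kappa/s$, this forces $\theta(0+)=0$. Fix $p\in(1,2\kappa)$. On some interval $(0,s_0]$ we have $\theta'\ge p\theta/s-2R$, that is, $(s^{-p}\theta)'\ge-2Rs^{-p}$. Integration from $s$ to $s_0$ gives $\theta(s)\le Cs^p+2Rs/(p-1)$.
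\end{proof}

Using this solution, define
\begin{equation}\label{design}
a=h+y\tanh\theta,\qquad V_\beta(x)=2a(s).
\end{equation}
By Lemma \ref{shoot}, $a$ is bounded and $a\ge h$. The equations \eqref{ode} can be rewritten as
\begin{equation}\label{relations}
\theta'=2(a-R),\qquad y'+y^2=q+h^2-2ha .
\end{equation}
Since $\theta$ vanishes at both ends, $\int_0^\ell a\df s=R\ell$, that is, $\langle V_\beta\rangle=\beta$.

For a real state $\Phi=(u,u_t)\in\HH$, put
\[
v=u_t+hu,\qquad w=u'-yu,\qquad
\mathsf e=(v^2+w^2)\cosh\theta-2vw\sinh\theta,\qquad \E=\int_0^\ell\mathsf e\df s .
\]
The next lemma is the main identity of the paper. The extra damping $\eta$ is needed only for Theorem \ref{T2}.

\begin{lemma}\label{identity}
For every real state,
\begin{equation}\label{equiv}
\tfrac14e^{-\beta\ell}\|\Phi\|_\HH^2\le\E\le4e^{\beta\ell}\|\Phi\|_\HH^2 .
\end{equation}
If $0\le\eta\in L^\infty(0,\ell)$ and $u$ is a real strong solution of $u_{tt}+\A u+2(a+\eta)u_t=0$, then
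\begin{equation}\label{exact}
\frac{\mathrm d\E}{\mathrm dt}=-\beta\E-4\int_0^\ell\eta\,u_t\,(v\cosh\theta-w\sinh\theta)\df s .
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1}. Since $u(\ell)=0$, we have $u(s)=-\int_s^\ell\exp(-\int_s^\xi y)\,w(\xi)\df\xi$. As $y\ge0$,
\begin{equation}\label{point}
|u(s)|^2\le(\ell-s)\|w\|^2 .
\end{equation}
The same holds with $w_0=u'-\kappa u/s$ in place of $w$. Let $N^2=\|v\|^2+\|w\|^2$. We have $\|\Phi\|_\HH^2=\|u_t\|^2+\|w_0\|^2$ and $w-w_0=(h-r)u$. Therefore
\[
\big|N-\|\Phi\|_\HH\big|\le\sqrt2\,h\|u\|\le h\ell\min\{N,\|\Phi\|_\HH\}.
\]
Since $h\ell\le1$, the two norms differ by at most a factor $2$. Now \eqref{equiv} follows from $e^{-\theta}(v^2+w^2)\le\mathsf e\le e^\theta(v^2+w^2)$ and $\theta\le\beta\ell$.

{\it Step 2}. By \eqref{relations}, $w'+yw=-\A u-(h^2-2ha)u$. Writing $b=a-h$, we obtain
\[
v_t=w'+yw-(h+2b)v-2\eta u_t,\qquad w_t=v'-yv-hw .
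\]
We insert these equations into
\[
\tfrac12\partial_t\mathsf e=(v\cosh\theta-w\sinh\theta)\,v_t+(w\cosh\theta-v\sinh\theta)\,w_t .
\]
The terms containing $v'$ or $w'$ give
\[
(vw)'\cosh\theta-\tfrac12(v^2+w^2)'\sinh\theta=\mathsf j'+\tfrac12\theta'\mathsf e,\qquad
\mathsf j=vw\cosh\theta-\tfrac12(v^2+w^2)\sinh\theta .
\]
Because $y\sinh\theta=b\cosh\theta$, the terms containing $y$ or $b$ give
\[
y(v^2-w^2)\sinh\theta-2bv^2\cosh\theta+2bvw\sinh\theta=-b\,\mathsf e .
\]
The terms containing $h$ give $-h\mathsf e$. Since $\frac12\theta'-b-h=-R$,
\[
\tfrac12\partial_t\mathsf e=\mathsf j'-R\,\mathsf e-2\eta u_t(v\cosh\theta-w\sinh\theta).
\]

{\it Step 3}. Fix $t$ and integrate over $(\varepsilon,\ell)$, where $v,w\in H^1$. We have $\mathsf j(\ell)=0$, as $v(\ell)=\theta(\ell)=0$. Moreover $v/s\in L^2$, $w\in L^2$ and $\theta=O(s)$, so $\mathsf j/s\in L^1$. Hence $\mathsf j(\varepsilon)\to0$ along a sequence $\varepsilon\to0$. This proves \eqref{exact}.
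\end{proof}

\begin{theorem}[An optimal potential for every mean]\label{T1}
Let $\alpha\in[0,1)$, $0\le H\le H_*$ and $\beta>H$. The potential $V_\beta$ in \eqref{design} is bounded, is real analytic on $(0,1]$, and satisfies $V_\beta\ge H$ and $\langle V_\beta\rangle=\beta$. With $C_\beta=4e^{\beta\ell}$,
\begin{equation}\label{twosided}
C_\beta^{-1}e^{-\beta t/2}\|\Phi\|_\HH\le\|S_{V_\beta}(t)\Phi\|_\HH\le C_\beta e^{-\beta t/2}\|\Phi\|_\HH,
\qquad t\ge0,\ \Phi\in\HH .
\end{equation}
In particular, all eigenvalues lie on the line $\re\lambda=-\beta/2$, and
\[
\omega(V_\beta)=\frac\beta2=\max\{\omega(V)\colon 0\le V\in L^\infty(0,1),\ \langle V\rangle=\beta\}.
\]
\end{theorem}

\begin{proof}
The properties of $V_\beta$ were established above. With $\eta=0$, identity \eqref{exact} gives $\E(t)=e^{-\beta t}\E(0)$. Together with \eqref{equiv}, this proves \eqref{twosided} for real strong solutions. The general case follows by density and by separating real and imaginary parts. Optimality is Proposition \ref{upper}.
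\end{proof}

\begin{remark}
For $\alpha=H=0$, formula \eqref{design} is \eqref{profile}. Here $(\theta/x^2)'=-\beta/x^2+O(1)$, so $V_\beta(0+)=2\beta$, while $V_\beta(1)=0$. The average of the two end values equals the mean, in agreement with the trace formula of Borisov and Freitas \cite[Theorem 4]{BF}. Since $\theta(x)\ge\beta(1-x)+2\log x$, the potentials $V_\beta$ converge on $(0,1)$ to the singular damping $2/x$ of \cite{CC} as $\beta\to\infty$.
\end{remark}

\begin{remark}
The rate maximized in \cite{GYSZ} is the largest $\omega$ for which $\|S_V(t)\|\le C_0e^{-\omega t}$ for all $t\ge0$, with $C_0$ fixed. It never exceeds $\omega(V)$. By \eqref{twosided}, $V_\beta$ also maximizes that rate among potentials with $\langle V\rangle=\beta$, whenever $C_0\ge C_\beta$.
\end{remark}

\subsection{The critical budget}

On a degenerate string, the budget of $V_\beta$ stays bounded as its decay rate grows.

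\begin{lemma}\label{cost}
If $0<\alpha<1$ and $0\le H\le H_*$, then $\int_0^1V_\beta\df x<\beta_*$ for every $\beta>H$.
\end{lemma}

\begin{proof}
Let $\gamma=y(1-\tanh\theta)$. Then $0<\gamma\le\kappa/s$ on $(0,\ell)$, and $a=\kappa/s+r-\gamma$. By \eqref{ode}, $(s^{2\kappa}r)'\le2hs^{2\kappa}\gamma$. Integrating and using Fubini's theorem, with $p=4\kappa-2>0$, we get
\[
\int_0^\ell r\,s^{2-2\kappa}\df s\le\int_0^\ell2hJ(\xi)\,\gamma(\xi)\,\xi^{2-2\kappa}\df\xi,\qquad
J(\xi)=\int_\xi^\ell(\xi/s)^p\df s .
\]
The function $J$ vanishes at both ends and satisfies $J'=pJ/\xi-1$. At its maximum, $J\le\ell-\xi=\ell-pJ$. Thus $2hJ\le2\kappa/(4\kappa-1)<1$ everywhere. Hence $\int(r-\gamma)s^{2-2\kappa}\df s<0$, and \eqref{dictionary} gives the claim.
\end{proof}

For the converse, we identify the limits of all sequences whose rates tend to infinity. Vague convergence means convergence against functions in $C_c(0,\ell)$.

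\begin{proposition}\label{rigid}
Let $h\ge0$, and assume that $\alpha>0$ or $h>0$. Let $a_n\in L^\infty(0,\ell)$ satisfy $a_n\ge h$ and $\sigma(a_n)\to\infty$. If $\alpha>0$, a subsequence converges vaguely to $\kappa/s$. If $\alpha=0$, a subsequence converges vaguely to $1/s$ or to $1/(1-s)$.
\end{proposition}

\begin{proof}
{\it Step 1: a limit without spectrum}. The lowest eigenvalue of $\A+t^2-2ta_n$ is continuous in $t$, positive at $t=0$, and nonzero for $0<t<\sigma(a_n)$. So this operator is positive for such $t$. In particular, $(a_n)$ is bounded in $L^1_{\rm loc}(0,\ell)$. A subsequence converges vaguely to a measure $m\ge h\df s$, and
\begin{equation}\label{form}
2t\int|\psi|^2\df m\le\fq[\psi]+t^2\|\psi\|^2,\qquad t>0,\ \psi\in H^1_0(0,\ell).
\end{equation}
Optimizing in $t$ gives $\int|\psi|^2\df m\le\|\psi\|\|\psi'\|$. With piecewise linear test functions, this yields
\begin{equation}\label{dyadic}
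m([s,2s])+m([\ell-2s,\ell-s])\le C,\qquad 0<s\le\ell/4 .
\end{equation}

Let $B_n=2\A^{-1/2}a_n\A^{-1/2}$. Then $0\le B_n\le t^{-1}+t\A^{-1}$ for $0<t<\sigma(a_n)$. Testing on the dense set $\A^{1/2}C_c^\infty$, we see that $B_n$ converges weakly to the operator $B$ defined in the same way by the form of $m$. If $\Pi$ is the spectral projection of $\A$ on $[t^2,\infty)$, then $\|\Pi B_n\Pi\|\le2/t$, and so $\|B_n\Pi\|\le Ct^{-1/2}$, for large $n$. The same holds for $B$. Since $I-\Pi$ has finite rank, $B_n\to B$ in norm.

The compact operators
\[
T_n=\begin{pmatrix}-B_n&-\A^{-1/2}\\ \A^{-1/2}&0\end{pmatrix}
\]
therefore converge in norm. A number $1/\lambda$ is an eigenvalue of $T_n$ exactly when $I+\lambda B_n+\lambda^2\A^{-1}$ has a nontrivial kernel. So the spectral radius of $T_n$ is at most $1/\sigma(a_n)$. A nonzero eigenvalue of the limit would be isolated, and hence a limit of eigenvalues of $T_n$. Thus there is none. Consequently, for every $\lambda\in\mathbb C$, the equation
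\begin{equation}\label{limit}
u''=(q+\lambda^2)u+2\lambda u\,m
\end{equation}
has no nonzero solution in $H^1_0(0,\ell)$.

{\it Step 2: two solutions and their Wronskian}. Define $u_0=s^\kappa p$, where
\[
p(s)=1+\int_0^sk(s,\xi)p(\xi)\big(\lambda^2\df\xi+2\lambda\df m(\xi)\big),\qquad
k(s,\xi)=\int_\xi^s(\xi/\zeta)^{2\kappa}\df\zeta\le\frac\xi{2\kappa-1}.
\]
By \eqref{dyadic}, $\int_0^s\xi\df m\le Cs$ for $s\le\ell/4$. The Volterra series therefore converges and defines a solution of \eqref{limit} that is entire in $\lambda$. It gives $|p|\le C$ and $|p'|\le C|\lambda|$ for $s\le\min\{\ell/4,1/|\lambda|\}$. Thus $u_0\sim s^\kappa$ and $u_0\in H^1$ near $0$. At the other end $q$ is bounded. The same construction, with $\kappa$ replaced by $1$ and $\lambda^2$ by $\lambda^2+q$, gives a solution $u_\ell\sim\ell-s$.

For large $|\lambda|$, write \eqref{limit} as a system for $(\lambda u,u')$. Without $q$ and $m$, its propagator over a distance $s$ has norm $e^{s|\re\lambda|}$. The perturbation has size $|q|\df s/|\lambda|+2\df m$. By \eqref{dyadic}, its mass between $s$ and the point at distance $1/|\lambda|$ from either end is at most $C\log|\lambda|+C_s$. Gronwall's inequality gives $M$, independent of $s$, such that
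\begin{equation}\label{growth}
|u_0|+|u_0'|\le C_s(1+|\lambda|)^Me^{s|\re\lambda|},\qquad
|u_\ell|+|u_\ell'|\le C_s(1+|\lambda|)^Me^{(\ell-s)|\re\lambda|}.
\end{equation}

The Wronskian $W(\lambda)=u_0'u_\ell-u_0u_\ell'$ has no zeros, by Step 1. By \eqref{growth}, $W(\lambda)=W(0)e^{b\lambda}$ with a real $b\le\ell$. Integrating $(u_0/u_\ell)'=W/u_\ell^2$ near $\ell$ and $(u_\ell/u_0)'=-W/u_0^2$ near $0$, we find
\begin{equation}\label{ends}
u_0(\ell-,\lambda)=W(\lambda),\qquad u_\ell(s,\lambda)\sim\frac{W(\lambda)}{2\kappa-1}\,s^{1-\kappa}\quad(s\to0).
\end{equation}
For $\lambda>0$ all terms of the Volterra series for $u_0$ are nonnegative. Comparison with $m=0$ gives $W(\lambda)\ge\ell^\kappa F_0(\lambda)$. By Lemma \ref{asymp}, $b=\ell$, and so
\[
W(\lambda)=\ell^\kappa e^{\ell\lambda}.
\]

For real $\lambda$, both $u_0$ and $u_\ell$ are positive on $(0,\ell)$. Indeed, the quadratic form of \eqref{limit} is nonnegative by \eqref{form}. If $u_0(s_0)=0$, the form would vanish at $u_0\mathbf 1_{(0,s_0)}\in H^1_0$. This function would then solve \eqref{limit}, contrary to Step 1. The argument for $u_\ell$ is the same.

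Set
\[
f(s,\lambda)=e^{-\lambda s}u_0(s,\lambda),\qquad g(s,\lambda)=e^{-\lambda(\ell-s)}u_\ell(s,\lambda).
\]
For fixed $s$, by \eqref{growth} and the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor}, these are Laplace transforms of nonzero distributions supported in $[0,2\ell]$. For such a transform, the same theorem and the Phragm\'en--Lindel\"of principle show that
\[
\tau(f)=\limsup_{t\to+\infty}t^{-1}\log|f(-t)|
\]
is the right endpoint of the support. Thus $\tau(f)\ge0$, with equality exactly for polynomials. By Titchmarsh's theorem \cite[Theorem 4.3.3]{Hor}, convex hulls of supports add under convolution, so $\tau(fg)=\tau(f)+\tau(g)$.

{\it Step 3: if $m(\{s_0\})=0$, then $f(s_0,\cdot)$ or $g(s_0,\cdot)$ is a polynomial}. First, every atom of $m$ has mass less than $1$. To see this, insert $e^{-t|s-\xi|}$, multiplied by a cutoff equal to $1$ near $\xi$, into \eqref{form}. We obtain
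\[
2t\,m(\{\xi\})+2h\le2t+q(\xi)/t+o(1/t).
\]
Here $q\le0$, and by assumption $q<0$ or $h>0$. So $m(\{\xi\})<1$.

Suppose that $\tau(f)>0$ and $\tau(g)>0$ at $s_0$. Let $t\to\infty$ along a sequence on which $t^{-1}\log(fg)(s_0,-t)\to\tau(f)+\tau(g)$. Along it, each of the two factors attains its own upper limit. Choose $\varepsilon\in(0,s_0)$ with $2\varepsilon<\tau(f)$, and put $Z=u_0'/(tu_0)$ at $\lambda=-t$. Then
\begin{equation}\label{riccati}
\mathrm dZ=\big(t(1-Z^2)+q/t\big)\df s-2\df m .
\end{equation}
By \eqref{growth}, there is $c_0>0$ such that, for large $t$ in the sequence,
\begin{equation}\label{area}
\int_\varepsilon^{s_0}(Z+1)\df s=\frac1t\log\frac{f(s_0,-t)}{f(\varepsilon,-t)}\ge c_0 .
\end{equation}
Choose $\delta\in(0,1/8)$ with $4\delta\ell\le c_0/2$ and $2m(\{\xi\})\le2-7\delta$ on $[\varepsilon,s_0]$. Then choose $\varepsilon=\xi_0<\dots<\xi_n=s_0$ with $m((\xi_{i-1},\xi_i))\le\delta$ for each $i$.

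Assume that $Z(\xi+)\ge-1+4\delta$ at some $\xi\in[\xi_{i-1},\xi_i)$ with $\xi_i-\xi\ge4/(\delta t)$. On $[\xi,\xi_i)$, the function $\widetilde Z(s)=Z(s+)+2m((\xi,s])$ is absolutely continuous, and $Z\le\widetilde Z\le Z+2\delta$. For large $t$, \eqref{riccati} gives $\widetilde Z'\ge\delta t/2$ wherever $-1+3\delta\le\widetilde Z\le1-\delta$. So $\widetilde Z$ reaches $[1-\delta,\infty)$ before $\xi_i$ and stays there. It follows that
\[
Z(\xi_i-)\ge1-3\delta,\qquad Z(\xi_i+)\ge-1+4\delta .
\]
For large $t$ this argument can be repeated on each later interval, and it ends with $Z(s_0)\ge1/2$.

A starting point $\xi$ always exists for large $t$. If $Z(\varepsilon+)>1$, take $\xi=\varepsilon$. Otherwise, \eqref{riccati} and $q\le0$ give $Z\le1$ on $(\varepsilon,s_0)$. By \eqref{area}, the set where $Z\ge-1+4\delta$ then has measure at least $c_0/4$. It therefore contains a continuity point of $Z$ at distance at least $c_0/(8n)$ from the next $\xi_i$.

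We have shown that $u_0'/u_0\ge t/2$ at $s_0$. The reflected argument gives $-u_\ell'/u_\ell\ge t/2$ there. Hence $W\ge tu_0u_\ell$, that is, $(fg)(s_0,-t)\le\ell^\kappa/t$. This contradicts the choice of the sequence.

{\it Step 4: identification of $m$}. Let $\Sigma_f$ and $\Sigma_g$ be the sets of $s$ for which $f(s,\cdot)$, respectively $g(s,\cdot)$, is a polynomial. The degrees are at most $M$, so both sets are closed in $(0,\ell)$. By Step 3 they cover $(0,\ell)$.

They are also disjoint. Fix $s$ and $\lambda>0$. Let $\psi$ equal $u_0/u_0(s)$ on $(0,s]$ and $u_\ell/u_\ell(s)$ on $[s,\ell)$. Then
\[
\frac{\ell^\kappa}{(fg)(s,\lambda)}=\frac W{u_0(s)u_\ell(s)}
=\fq[\psi]+\lambda^2\|\psi\|^2+2\lambda\int\psi^2\df m\ge c\lambda,
\]
by \eqref{hardy} and $1=\psi(s)^2\le2\|\psi\|\|\psi'\|$. So $fg$ is positive and tends to $0$ as $\lambda\to+\infty$, and it is not a polynomial. By connectedness, one of $\Sigma_f,\Sigma_g$ is all of $(0,\ell)$.

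Suppose that $f=\sum_{j\le d}f_j(s)\lambda^j$ with $f_d\not\equiv0$. The $f_j$ are real and locally Lipschitz. The coefficient of $\lambda^{d+1}$ in $f''+2\lambda f'=qf+2\lambda fm$ gives $f_d'=f_dm$, so $f_d^2$ is nondecreasing. By \eqref{ends}, $f(\ell-,\lambda)=\ell^\kappa$ for all $\lambda$. If $d\ge1$, then $f_d(\ell-)=0$, which is impossible. Thus $d=0$, $f=s^\kappa$ and $m=\kappa\df s/s$.

Suppose instead that $g=\sum_{j\le d}g_j(s)\lambda^j$ with $g_d\not\equiv0$. Now $g_d'=-g_dm$, so $g_d^2$ is nonincreasing. If $\alpha>0$, then $\kappa<1$ and \eqref{ends} gives $g(0+,\lambda)=0$ for all $\lambda$, which is impossible. If $\alpha=0$, then $g(0+,\lambda)=1$. This forces $d=0$, $g=1-s$ and $m=\mathrm ds/(1-s)$.
\end{proof}

\begin{theorem}[Critical lower bound and critical budget]\label{T2}
\leavevmode
\begin{enumerate}
\item[(i)] If $\alpha\in[0,1)$ and $H>H_*$, then $\sup\{\omega(V)\colon V\in L^\infty(0,1),\ V\ge H\}<\infty$.
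\item[(ii)] If $\alpha\in(0,1)$ and $0\le H<\beta$, then
\[
\sup_{V\in\Ad(H,\infty;\beta)}\omega(V)=\infty\quad\Longleftrightarrow\quad H\le H_*\ \text{ and }\ \beta\ge\beta_* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $V_n\ge H$ and $\omega(V_n)\to\infty$. Under the hypotheses of either part, Proposition \ref{rigid} applies with $h=H/2$. The limit has infimum $\kappa/\ell$, so $H\le H_*$. This proves (i). If $\alpha>0$ and $\int V_n\df x=\beta$, then vague convergence to $\kappa/s$ and \eqref{dictionary} also give $\beta\ge\beta_*$.

Conversely, let $\alpha>0$, $H\le H_*$ and $\beta\ge\beta_*$. Fix any $R>h=H/2$, and let $a,\theta,\E$ be the objects associated with $V_{2R}$. By Lemma \ref{cost}, $\int V_{2R}\df x<\beta$. We place the rest of the budget near the regular end. Take $\eta=c_\delta\mathbf 1_{(\ell-\delta,\ell)}$, with $0<c_\delta\le C/\delta$ chosen so that $V=2(a+\eta)$ belongs to $\Ad(H,\infty;\beta)$. Since $v=u_t+hu$, completing the square gives
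\[
-4u_t(v\cosh\theta-w\sinh\theta)\le(hu\cosh\theta-w\sinh\theta)^2 .
\]
On the support of $\eta$ we have $\theta\le2R\delta$, and $u^2\le\delta\|w\|^2$ by \eqref{point}. So the last term of \eqref{exact} is at most $C\delta\|w\|^2\le C\delta\E$, with constants independent of small $\delta$. Hence $\omega(V)\ge R-C\delta$. Let $\delta\to0$ and then $R\to\infty$.
\end{proof}

\section{Structure of the optimal potentials}\label{S4}

In this section $\alpha=0$, so $s=x$ and $\ell=1$. In the linearized problem of \cite{HH,PTZ}, optimality imposes a sign on the Fourier coefficients of the even part of the damping, and this restricts its jumps. We find a nonlinear form of that mechanism, in which the inequality $|\Theta|\le1$ replaces the sign condition.

\begin{lemma}\label{cont}
Let $0\le a\in L^\infty(0,1)$ satisfy $\sigma(a)=R:=\int_0^1a\df x>0$, and put $B(x)=\int_0^x(a-R)$. Then
\begin{equation}\label{even}
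a(x)\cosh2B(x)+a(1-x)\cosh2B(1-x)
\end{equation}
agrees almost everywhere with a continuous function on $(0,1)$. Moreover, if the function \eqref{Theta} satisfies $t(1-\Theta(t))\to0$ as $t\to+\infty$, then $\Theta\equiv1$.
\end{lemma}

\begin{proof}
{\it Step 1}. Let $u$ solve $u''=(\lambda^2+2\lambda a)u$ with $u(0)=0$ and $u'(0)=1$. The kernel of $\A^{-1}$ is $x(1-\xi)-(x-\xi)_+$, a rank-one kernel minus a Volterra kernel. This gives the classical formula
\[
F_a(\lambda)=1+\int_0^1(1-\xi)u''(\xi)\df\xi=u(1).
\]
Write $\lambda=z-R$ and $a_\pm=ae^{\pm2B}$, and put $P=e^{-zx-B}(u'+\lambda u)$ and $Q=e^{zx+B}(u'-\lambda u)$. Then
\[
P'=-a_-e^{-2zx}Q,\qquad Q'=a_+e^{2zx}P,\qquad P(0)=Q(0)=1 .
\]
Since $B(1)=0$, we have $2\lambda F_a(\lambda)=e^zP(1)-e^{-z}Q(1)$.

Solve the system by iteration. Up to sign, the $n$th term of $P(1)$ or $Q(1)$ is an integral over $1>x_1>\dots>x_n>0$ of $n$ factors $a_\pm(x_i)$ times $e^{\mp2z\xi}$, where $\xi=x_1-x_2+x_3-\cdots\in(0,1)$. Use $\xi$ as a variable in place of $x_1$. The resulting density in $\xi$ is bounded by $C^n/(n-1)!$. For $n\ge2$ it is continuous on $(0,1)$, by dominated convergence and the continuity of translations in $L^1$. With the notation $\widehat k(z)=\int_0^\infty k(x)e^{-2zx}\df x$, we obtain
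\begin{equation}\label{kernel}
2(z-R)F_a(z-R)=e^z\big(1-e^{-2z}-\widehat k(z)\big).
\end{equation}
Here $k$ is bounded and supported in $[0,1]$, and $k(x)-a_-(x)-a_+(1-x)$ is continuous on $(0,1)$.

{\it Step 2}. Let $k_1(x)=k(x)+k(1-x)$. On $(0,1)$ it differs from twice \eqref{even} by a continuous function. From \eqref{kernel},
\[
\Theta(z)=\Big(1-\frac{2R}{z+R}\Big)\Big(1+\frac{\widehat{k_1}(z)}{1-e^{-2z}-\widehat k(z)}\Big).
\]
For large $\re z$, expand the last fraction in a geometric series. This gives $1-\Theta=\widehat G$ with $|G(x)|\le Ce^{Cx}$. A factor $e^{-2z}$ moves the support into $[1,\infty)$, and a convolution of two locally bounded functions on $[0,\infty)$ is continuous. Hence $G+k_1$ is continuous on $(0,1)$. Also $1-\Theta(t)=O(1/t)$.

{\it Step 3}. By Proposition \ref{upper}, $1-\Theta$ has nonnegative real part in $\re z>0$. Since it is $O(1/t)$ on the positive axis, the Herglotz representation takes the form
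\[
1-\Theta(z)=\int_{\mathbb R}\frac{\mathrm d\rho(\xi)}{z-i\xi},
\]
where $\rho\ge0$ is a finite measure of mass $\lim_{t\to\infty}t(1-\Theta(t))$. This proves the last assertion. By uniqueness of Laplace transforms, $G(x)=2\int e^{2i\xi x}\df\rho(\xi)$ almost everywhere. The right side is continuous, which proves the first assertion.
\end{proof}

\begin{theorem}[Two-valued potentials never attain the bound]\label{T3}
Let $\alpha=0$ and $0\le H<K<\infty$. Let $V=H+(K-H)\mathbf 1_E$, where $E\subset(0,1)$ is measurable and $0<|E|<1$. Then $\omega(V)<\frac12\int_0^1V\df x$.
\end{theorem}

\begin{proof}
Suppose not. By Proposition \ref{upper}, $a=V/2$ satisfies the hypotheses of Lemma \ref{cont}.

{\it Step 1}. Put $\gamma(x)=\cosh2B(x)\ge1$. By Lemma \ref{cont},
\[
\mathbf 1_E(x)\gamma(x)+\mathbf 1_E(1-x)\gamma(1-x)=\psi(x)\quad\text{a.e.},
\]
with $\psi$ continuous on $(0,1)$. Consider the three sets on which, respectively,
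\[
\psi(x)=0,\qquad \psi(x)\in\{\gamma(x),\gamma(1-x)\},\qquad \psi(x)=\gamma(x)+\gamma(1-x).
\]
They are closed and disjoint. Their union has full measure, and so equals $(0,1)$. By connectedness, one of them is $(0,1)$. As $0<|E|<1$, it is the second. Thus $\mathbf 1_E(x)+\mathbf 1_E(1-x)=1$ almost everywhere. It follows that $b=a-R$ is nonzero and odd about $x=1/2$.

{\it Step 2}. For $t>R$, let $\zeta^2=t^2-R^2$ and $T=(\A+\zeta^2)^{-1/2}\,b\,(\A+\zeta^2)^{-1/2}$. This nonzero self-adjoint trace class operator anticommutes with the reflection $x\mapsto1-x$. Its nonzero eigenvalues therefore come in pairs $\pm\tau_j$, and
\[
0<\sum_j\tau_j^2\le\|b\|_\infty^2\sum_{n\ge1}(n^2\pi^2+\zeta^2)^{-2}=O(t^{-3}).
\]
For $\lambda=\pm t-R$ we have $\lambda^2+2\lambda a=\zeta^2+2\lambda b$. Hence $F_a(\lambda)=F_0(\zeta)\prod_j(1-4\lambda^2\tau_j^2)$, and
\[
\Theta(t)=\prod_j\Big(1-\frac{16Rt\,\tau_j^2}{1-4(t-R)^2\tau_j^2}\Big).
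\]
So $0<1-\Theta(t)=O(t^{-2})$ for large $t$. This contradicts the last assertion of Lemma \ref{cont}.
\end{proof}

We call $V\in\Ad(H,K;\beta)$ bang-bang if $V\in\{H,K\}$ almost everywhere.

\begin{corollary}\label{noset}
Let $\alpha=0$ and $0\le H<\beta<K<\infty$. Assume either that $\beta\le2\pi$, or that $H\le2$ and $K\ge\|V_\beta\|_\infty$. Then the supremum \eqref{problem} equals $\beta/2$ and is attained. The supremum over bang-bang potentials is also $\beta/2$, and it is not attained.

In particular, if $0<L<1$ and $0<KL\le2\pi$, then $\omega(K\mathbf 1_E)$ has no maximizer among measurable sets with $|E|=L$.
\end{corollary}

\begin{proof}
The value $\beta/2$ is attained by the constant $\beta$ in the first case and by $V_\beta$ in the second. Call this maximizer $V=2a$, and let $R=\beta/2$. By Theorem \ref{T3}, it remains to find admissible bang-bang potentials $2a_n$ whose rates tend to $R$.

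{\it Step 1}. Define
\[
\|f\|_*=\sup_{x\in[0,1],\ \xi\in\mathbb R}\Big|\int_0^xf(s)e^{i\xi s}\df s\Big|\le\|f\|_{L^1}.
\]
Let $\chi$ be a step function with values in $[0,1]$. Let $E_n$ be the set where the fractional part of $nx^2$ is less than $\chi(x)$. It is a finite union of intervals. On each step of $\chi$ we have $\mathbf 1_{E_n}-\chi=\phi(nx^2)$, where $\phi$ is bounded, $1$-periodic and of mean zero. If $\phi_1$ is a trigonometric polynomial of mean zero, van der Corput's second derivative estimate gives $\|\phi_1(nx^2)\|_*=O(n^{-1/2})$. Moreover, $\int_0^1|\phi-\phi_1|(nx^2)\df x\to\|\phi-\phi_1\|_{L^1(0,1)}$. Hence $\|\mathbf 1_{E_n}-\chi\|_*\to0$.

Now approximate $(V-H)/(K-H)$ in $L^1$ by such step functions, and take a diagonal sequence. Correct the measure of each set by adding or removing finitely many intervals of total length $o(1)$. We obtain bang-bang potentials $2a_n\in\Ad(H,K;\beta)$, each of bounded variation, with $\|a_n-a\|_*\to0$.

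{\it Step 2}. With $u$ as in Lemma \ref{cont}, the vector $Y=\big(e^{-\lambda x}(u'+\lambda u),\,e^{\lambda x}(u'-\lambda u)\big)$ solves
\[
Y'=aMY,\qquad M=\begin{pmatrix}1&-e^{-2\lambda x}\\ e^{2\lambda x}&-1\end{pmatrix}.
\]
It is Lipschitz in $x$, uniformly on the strip $|\re\lambda|\le R+1$. Integration by parts gives $|\int_0^x(a_n-a)MY|\le C\|a_n-a\|_*$ there. By Gronwall's inequality, $\lambda(F_{a_n}-F_a)\to0$ uniformly on the strip. By the maximum principle in the unit disc, the same holds for $(1+|\lambda|)(F_{a_n}-F_a)$.

By \eqref{kernel} and the Riemann--Lebesgue lemma, $\lambda F_a(\lambda)=\sinh(\lambda+R)+o(1)$ as $|\im\lambda|\to\infty$ in the strip. Since $\sigma(a)=R$, it follows that $(1+|\lambda|)|F_a(\lambda)|$ has a positive lower bound on $-R+\varepsilon\le\re\lambda\le0$, for each $\varepsilon\in(0,R)$. Therefore $\sigma(a_n)\ge R-\varepsilon$ for large $n$. Finally, $\omega(2a_n)=\sigma(a_n)$, by the theorem of Cox and Zuazua \cite{CZ} for nonnegative dampings of bounded variation.
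\end{proof}

\section{Conclusion}

For the strings \eqref{eq}, half the travel-time mean of the damping is the exact optimal decay rate, however large that mean is, provided that no upper bound is prescribed and the lower bound is at most $H_*$. Under weak degeneracy, all these rates are available within the finite budget $\beta_*$, and no smaller budget suffices. On the uniform string, two-valued dampings never reach the mean-value bound.

Several questions remain open. We have not found the value of \eqref{problem} for $\alpha>0$ and $\beta<\beta_*$, nor decided whether maximizers are bang-bang for $\alpha>0$ and finite $K$. For the uniform string, it would also be useful to know the least $K$ for which the rate $\beta/2$ can be attained.

\end{document}
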